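# The Learnability of Symbolic Automata: Optimal Query Bounds and the Limits of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAT\* algorithm of Argyros and D'Antoni turns a query learner Λ for a Boolean algebra into a query learner for symbolic automata (s-FAs) over that algebra. Its cost depends on the size of unions of guards, which can be exponential in the size of the target. We remove this dependence. If Λ learns each guard with $C_m$ membership and $C_e$ equivalence queries, then an s-FA with transition set $\Delta$ can be learned with $O(|\Delta|(C_m+C_e\log(m|\Delta|)))$ queries, where $m$ bounds the length of counterexamples. The bound holds for nondeterministic targets, and it is optimal once $m$ is at least twice the number of states. In terms of queries, s-FAs are therefore efficiently learnable exactly when their algebra is. We prove, without complexity assumptions, that this equivalence fails for running time. A second algorithm, with polynomial overhead, improves both query bounds of MAT\* by a factor of at least the number of states. It also yields a necessary and sufficient condition for learning s-FAs in polynomial time.

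## 1 Introduction

Angluin's algorithm [1] identifies a finite automaton from membership and equivalence queries, at a cost that grows with the alphabet. Symbolic automata handle large and infinite alphabets by labelling transitions with predicates, called guards. Argyros and D'Antoni [3] showed how to learn them from any learner Λ for single predicates. Suppose that Λ needs $C_m(s)$ membership and $C_e(s)$ equivalence queries on predicates of size $s$. Their algorithm MAT\* learns a deterministic s-FA with states $Q$ and transitions $\Delta$ within the bounds in the first row of Table 1.

These bounds do not use the size $s$ of the largest guard. They use the size $k$ needed for a *union* of guards leaving one state, since a learner that has not yet separated some states sees only the union of the guards leading to them. For binary decision diagrams, $k$ can be exponential in the size of the automaton. Argyros and D'Antoni, who measure efficiency by the number of queries, conjectured that instances on which MAT\* is inefficient admit no efficient learner at all. This leaves the following question:

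> *How much harder is it to learn a symbolic automaton than to learn its guards?*

The answer is different for queries and for time. We obtain it from two algorithms, VOTE and SPLIT.

| | Membership queries | Equivalence queries |
|---|---|---|
| MAT\* [3] | $O(\lvert Q\rvert^2\lvert\Delta\rvert(C_m(k)+C_e(k)\log m))$ | $O(\lvert Q\rvert\lvert\Delta\rvert C_e(k))$ |
| VOTE | none | $O(\lvert\Delta\rvert(C_m(s)+C_e(s)\log(m\lvert\Delta\rvert)))$ |
| SPLIT | $O(\lvert Q\rvert\lvert\Delta\rvert(C_m(k)+C_e(k))+\lvert\Delta\rvert C_e(k)\log m)$ | $2\lvert\Delta\rvert C_e(k)$ |

**Table 1.** Query bounds. SPLIT has polynomial computational overhead. VOTE does not.

**Contributions.**

- VOTE replaces $k$ by $s$ and removes the factor $|Q|^2$ from the total number of queries, at the price of replacing $\log m$ by $\log(m|\Delta|)$ (Theorem 1). This refutes the conjecture under the definition of efficiency in [3].
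- SPLIT saves a factor of at least $|Q|$ on both kinds of query (Theorem 2). It reduces polynomial-time learning of s-FAs to an equivalent problem about single characters (Theorem 3). It also learns, in polynomial time, a class of automata with exponential $k$ (Section 5).
- Both terms of the bound for VOTE, and the equivalence bound for SPLIT, have matching lower bounds (Theorem 4).
- Some polynomial-time learnable algebra has s-FAs that require exponentially many queries or exponentially large hypotheses (Theorem 5). So no general polynomial-time version of VOTE exists.

## 2 Background

### 2.1 Boolean Algebras and Symbolic Automata

An *effective Boolean algebra* $\mathcal A$ has a nonempty domain $\mathfrak D$ of characters and a set of predicates that contains $\bot,\top$ and is effectively closed under $\wedge,\vee,\neg$. A predicate $\varphi$ has a size $|\varphi|\ge1$ and denotes a subset of $\mathfrak D$, whose indicator function we also write as $\varphi$. One can evaluate predicates, decide satisfiability, and find a satisfying character if there is one.

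An *s-FA* $M=(\mathcal A,Q,q_0,F,\Delta)$ is a finite automaton whose transitions $(p,\varphi,q)$ can be taken on any character satisfying $\varphi$. It is *deterministic* if transitions from one state to different states have disjoint guards. It is *complete* if the guards leaving each state cover $\mathfrak D$. We assume that $\Delta\neq\emptyset$ and that all states are reachable. The size $|M|$ is $|Q|$ plus the total size of the guards. From any Boolean combination of s-FAs one can compute an equivalent deterministic complete s-FA with the fewest states [9].

Let $M$ be deterministic and complete. A *guard union* of $M$ is the set of all characters leading from a given state into a given set of states. Let $k$ be the least number such that every guard union is denoted by a predicate of size at most $k$. The parameter used in [3] is at least this $k$, and at least the largest guard size $s$.

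### 2.2 Learning Model

A *membership query* $\mathcal O(x)$ returns the label of $x$ under the target. An *equivalence query* submits a hypothesis, and the teacher either accepts it or returns an input that it misclassifies. Learners are deterministic and finish with an accepted hypothesis. Hypotheses for automata must be deterministic complete s-FAs over $\mathcal A$. Targets are of the same kind unless stated otherwise.

We write $m\ge2$ for an upper bound on the lengths of the counterexamples received. Logarithms are binary. On targets of size at most $s$, the predicate learner Λ asks at most $C_m(s)$ membership queries and $C_e(s)$ equivalence queries, counting the accepted one. As in [3], a learner is *query-efficient* if its number of queries is polynomial in the size of the target and the length of the longest counterexample.

We assume that, after any finite sequence of answers, a learner asks another query or stops. This is no restriction on Λ if predicates separate distinct characters. In that case a sequence of answers either gives some character two labels, and we stop Λ, or is valid for some predicate. Remark 1 treats the remaining case.

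For statements about time, we consider families of algebras indexed by a parameter $\ell$ known to the learner. Characters have $\ell^{O(1)}$ bits, and the size of a predicate is its bit length. Such an algebra is *tractable* if producing $\top$, evaluation, negation, binary conjunction and satisfiability with a witness all take polynomial time. A learner runs in *polynomial time* if, at every moment, the time it has used is polynomial in $\ell$, the size of the target and the longest counterexample so far.

## 3 The VOTE and SPLIT Algorithms

### 3.1 Voting over Guard Learners

VOTE never tries to learn a guard union. It guesses the transition graph, and it guesses the answers that the learner for each guard should receive. The guesses are weighted and combined by majority, following a method of Auer and Long [5].

A *skeleton* is an s-FA on states $1,\dots,n$, with initial state $1$ and a list of $d$ transitions whose guards have been erased. Fix a prefix-free code for skeletons of length $O(n+d\log 2n)$: write $n$ and $d$ in unary, then the bit vector of final states, then the endpoints of the transitions.

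A *candidate* consists of a skeleton, a weight, and one running instance of Λ per transition. It is *ready* if each of its instances is waiting on an equivalence query. The pending hypotheses then turn the skeleton into a possibly nondeterministic s-FA. The algorithm keeps a budget $B$, and a candidate is *active* if its weight is at least $2^{-B}$.

**Algorithm 1 (VOTE).** Start with $B=1$ and one candidate per skeleton, with fresh instances and weight $2^{-c}$, where $c$ is the length of its code. Repeat the following steps.

1. While some active candidate is not ready, do as follows. If one of its instances has stopped, delete it. Otherwise choose a pending membership query and replace the candidate by two copies of half its weight, one for each answer.
2. If no candidate is active, double $B$ and return to step 1.
3. Submit an s-FA for the words accepted by more than half of the active weight. Stop if it is accepted. Otherwise let $w$ be the counterexample.
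4. Remove each active candidate that misclassifies $w$. If it had weight $\omega$ and $d$ transitions, create one copy of weight $\omega/(2d|w|)$ for each transition $e$ and position $i$ of $w$. In that copy, give the character $w[i]$ as a counterexample to the instance for $e$.

By Kraft's inequality the total weight starts at most $1$, and it never increases. So only finitely many candidates are active. Step 1 terminates because each branching halves a weight. An initial candidate is generated only when the budget reaches its code length.

### 3.2 The Classification Tree and Its Local Trees

Like MAT\*, SPLIT uses a classification tree $T$ [15]. Inner nodes carry suffixes, and leaves carry *access words*. To *sift* a word $x$, start at the root and, at a node with suffix $z$, follow the branch $\mathcal O(xz)$. Every access word sifts to its own leaf. Initially $T$ is a single leaf with access word $\epsilon$.

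For an access word $u$ and a node $y$, let
$$X(u,y)=\{a\in\mathfrak D:\text{ sifting }ua\text{ visits }y\}.$$
The path of a word depends only on the target state it reaches. Hence $X(u,y)$ is a guard union. It does not change when $T$ grows below $y$.

MAT\* restarts the learners of all transitions into a state when that state is split. SPLIT never discards a learner. For each access word $u$ it keeps a finite sample $S_u\subseteq\mathfrak D$, initially one arbitrary character, and stores the leaf of $ua$ for each $a\in S_u$.

The *local tree* $T_u$ consists of these leaves and of the inner nodes of $T$ that have such a leaf below each child. It inherits the ancestor order of $T$, so each of its inner nodes has two children in $T_u$. Every node $y$ of $T_u$ owns an instance $\Lambda^{u,y}$, whose pending hypothesis, if any, is $h_{u,y}$. We maintain the following invariant.

> **(I)** Every answer received by $\Lambda^{u,y}$ concerns a character of $S_u$ and is valid for the target $X(u,y)$.

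The operation $\mathtt{add}(u,a)$ inserts $a$ into $S_u$ and sifts $ua$. If the leaf reached is new to $T_u$, then $T_u$ gains that leaf and one inner node, and both get fresh instances. No node is lost.

### 3.3 Building an s-FA Model

SPLIT repeatedly applies the first of the following rules that is applicable.

- **R1.** If $\Lambda^{u,y}$ asks a membership query $a$, call $\mathtt{add}(u,a)$ and answer according to $X(u,y)$.
- **R2.** If $h_{u,y}$ disagrees with $X(u,y)$ on some $a\in S_u$, give $a$ to $\Lambda^{u,y}$ as a counterexample.
- **R3.** If, for some $u$, a character $a$ violates one of the identities (1) below, call $\mathtt{add}(u,a)$.

The identities are
$$h_{u,\rho}(a)=1,\qquad h_{u,y}(a)=h_{u,y_0}(a)+h_{u,y_1}(a),\tag{1}$$
where $\rho$ is the root of $T_u$ and $y$ ranges over the inner nodes of $T_u$, with children $y_0,y_1$ in $T_u$. Each test involves at most three predicates. This matters for running time, since a union of many predicates can be expensive even in a tractable algebra.

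When no rule applies, (1) implies that the hypotheses at the leaves of each $T_u$ partition $\mathfrak D$. The model $H$ has the access words as states, with $\epsilon$ initial and $u$ final if $\mathcal O(u)=1$. For each leaf $y$ of $T_u$, with access word $v$, it has the transition $(u,h_{u,y},v)$. Thus $H$ is deterministic and complete, and SPLIT submits it.

### 3.4 Processing Counterexamples

We locate an error by the binary search of Rivest and Schapire [20], as in [3,4]. Given a counterexample $w$, let $u_i$ be the state of $H$ after $i$ characters, and put $g(i)=\mathcal O(u_i\,w[i+1..])$. Then $g(0)$ is the true label of $w$, while $g(|w|)$ is the label given by $H$.

With $O(\log m)$ membership queries we therefore find access words $u,v$, a character $a$ and a suffix $z$ such that $H$ moves from $u$ to $v$ on $a$, but $\mathcal O(uaz)\ne\mathcal O(vz)$. Let $y$ be the leaf of $v$, and call $\mathtt{add}(u,a)$.

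*Case 1: $ua$ does not sift to $y$.* Then $h_{u,y}$ is wrong on $a\in S_u$. Rule R2 will be applied before the next model is submitted.

*Case 2: $ua$ sifts to $y$.* Turn $y$ into an inner node with suffix $z$ and two leaves, with access words $v$ and $ua$. Move each sample word stored at $y$ down with one membership query. Update each local tree that contained $y$ as follows.

- If its sample reaches both new leaves, $y$ keeps its instance and the two leaves get fresh ones.
- If its sample reaches only one new leaf, that leaf replaces $y$ and inherits its instance. The old and new targets of the instance agree on the sample, so (I) is preserved.

Finally, initialize the sample and local tree of $ua$.

## 4 Correctness and Query Complexity

**Theorem 1.** *Let $M$ be an s-FA over $\mathcal A$, not necessarily deterministic or complete, and let Λ be a learner for $\mathcal A$. Without knowing any parameter of $M$, VOTE learns its language with no membership queries and*
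$$O\Big(\sum_{(p,\varphi,q)\in\Delta}\big(C_m(|\varphi|)+C_e(|\varphi|)\log(m|\Delta|)\big)\Big)$$
*equivalence queries.*

*Proof.* Call a candidate *faithful* if it has the skeleton of $M$ and each of its instances has received only answers valid for the corresponding guard of $M$. One initial candidate is faithful. No instance of a faithful candidate stops, since none has had a hypothesis accepted. When a faithful candidate branches in step 1, one of its copies is faithful.

Suppose that a faithful candidate misclassifies $w$ in step 4. If each of its hypotheses agreed with the corresponding guard on every character of $w$, it would have the same runs on $w$ as $M$. So there are a transition $e$ and a position $i$ such that $w[i]$ is a true counterexample for the instance of $e$. The copy for $(e,i)$ is faithful.

We can therefore follow one line of faithful candidates through the execution. Along it, the instance for a guard $\varphi$ is answered at most $C_m(|\varphi|)$ membership queries, each of which halves the weight. It receives fewer than $C_e(|\varphi|)$ counterexamples, each of which divides the weight by at most $2m|\Delta|$. Let $c$ be the code length of the skeleton of $M$. The weight of the faithful candidate is then at least $2^{-B^*}$, where
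$$B^*=c+\sum_{(p,\varphi,q)\in\Delta}\big(C_m(|\varphi|)+C_e(|\varphi|)\log(2m|\Delta|)\big).$$
The budget is doubled only when this candidate is inactive, which requires $B<B^*$. Hence $B<2B^*$ throughout.

Now consider a period during which $B$ is fixed. No inactive candidate becomes active in this period. At each counterexample, the candidates that err hold at least half of the active weight, and step 4 removes at least half of their weight. So the active weight is multiplied by at most $3/4$. It starts at most $1$, and it is at least $2^{-B}$ whenever a query is asked. The period therefore contains at most $1+B/\log(4/3)$ queries.

Summing over $B=1,2,4,\dots$ gives $O(B^*)$ queries. Since $|Q|\le|\Delta|+1$, we have $c=O(|\Delta|\log 2|\Delta|)$. This term is absorbed because $C_e\ge1$.

Finally, the faithful line changes only finitely often. Its weight therefore has a positive lower bound in every execution, even if the teacher keeps lengthening its counterexamples. So $B$ is bounded, and the algorithm ends with an accepted hypothesis. ∎

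**Remark 1.** If Λ may diverge on invalid answers, run each instance for at most $2^B$ steps, and treat a candidate with an unfinished computation as inactive. The same proof applies with an additive term $O(\log t)$, where $t$ bounds the running time of the instances on the faithful line.

VOTE gives Λ only counterexample characters taken from the teacher's words. So if the bounds of Λ depend polynomially on the length of such characters, the bound of Theorem 1 is still polynomial. Theorem 2 of [3] states that query-efficient learnability of s-FAs implies that of the algebra. Together these give the following.

**Corollary 1.** *The s-FAs over $\mathcal A$ are query-efficiently learnable if and only if $\mathcal A$ is.*

We turn to SPLIT.

**Theorem 2.** *Let $M$ be a deterministic complete s-FA. SPLIT learns $M$ with at most $2|\Delta|C_e(k)$ equivalence queries and*
$$O\big(|Q||\Delta|(C_m(k)+C_e(k))+|\Delta|C_e(k)\log m\big)$$
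*membership queries. If $\mathcal A$ is tractable and Λ runs in polynomial time, then SPLIT takes time polynomial in $\ell$, $|\Delta|$, $k$ and $m$.*

*Proof.* Words that sift to different leaves reach different states of $M$. So there are at most $|Q|$ access words, and Case 2 occurs at most $|Q|-1$ times. For the same reason, $T_u$ has at most $d_u$ leaves, where $d_u$ is the number of transitions leaving the state reached by $u$. Instances are never discarded, so the number $J$ ever created satisfies
$$J\le\sum_u(2d_u-1)\le2|\Delta|.$$

By (I), at every moment the whole history of each instance is an initial part of a valid run on a guard union. Hence R1 is applied at most $JC_m(k)$ times, and R2 at most $J(C_e(k)-1)$ times.

Consider an application of R3 to $(u,a)$. Either it creates new instances, or $ua$ reaches a leaf that was already in $T_u$. In the second case the indicator functions of the sets $X(u,y)$ satisfy (1) at $a$. Some hypothesis is then wrong on $a$, and R2 is applied next. So R3 is applied at most $JC_e(k)$ times.

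Every counterexample from the teacher leads to Case 2, or to an application of R2 before the next equivalence query. Since $|Q|\le|\Delta|$, the algorithm ends after at most
$$|Q|+2|\Delta|(C_e(k)-1)\le2|\Delta|C_e(k)$$
equivalence queries.

Characters enter the samples only at initialization, through R1 or R3, or from a counterexample. Thus $\sum_u|S_u|=O(|\Delta|(C_m(k)+C_e(k)))$. Over the whole execution, each sample word descends once through a tree of depth less than $|Q|$. The binary searches cost $O(|\Delta|C_e(k)\log m)$ further membership queries, and deciding which states are final costs at most $|Q|$. This gives the membership bound.

Apart from running the instances, SPLIT does polynomial bookkeeping, polynomially many evaluations of predicates, and polynomially many satisfiability tests on combinations of at most three hypotheses. The time bound follows. ∎

The proof uses the behaviour of Λ only on guard unions of $M$.

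**Minimality of the learned s-FA.** The access words of SPLIT are pairwise distinguishable, so its output has the fewest possible states. The output of VOTE can be minimized without further queries.

**Which s-FAs are learnable in polynomial time?** A *cover* over $\mathcal A$ is a pair $(P_1,P_0)$ of finite lists of predicates such that $\bigcup P_0$ is the complement of $\bigcup P_1$. It denotes $\bigcup P_1$, and its size is the total size of the two lists. Covers form an algebra $\mathcal A^\vee$. Negation swaps the lists, and
$$(P_1,P_0)\wedge(P_1',P_0')=\big(\{\varphi\wedge\varphi':\varphi\in P_1,\ \varphi'\in P_1'\},\ P_0\cup P_0'\big).$$
If $\mathcal A$ is tractable, so is $\mathcal A^\vee$.

**Theorem 3.** *Let $\mathcal A$ be tractable. The s-FAs over $\mathcal A$ are learnable in polynomial time if and only if $\mathcal A^\vee$ is.*

*Proof.* Suppose that $\mathcal A^\vee$ is learnable in polynomial time. Regard the target $M$ as an s-FA over $\mathcal A^\vee$. Each guard union has a cover of size $O(|M|)$, obtained by dividing the guards that leave a state according to their destinations. By Theorem 2, SPLIT over $\mathcal A^\vee$ runs in polynomial time. Before submitting a model, replace each transition $(u,(P_1,P_0),v)$ by the transitions $(u,\varphi,v)$ for $\varphi\in P_1$. The result is an equivalent deterministic complete s-FA over $\mathcal A$.

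Conversely, a target cover defines a language of one-letter words. This language has a three-state s-FA whose guards are the members of the cover and $\top$. Run the s-FA learner on it, answering membership queries directly. When the learner submits $H$, divide the guards leaving the initial state of $H$ according to whether they lead to a final state. This gives a cover, which we submit. If it is accepted, we are done. Otherwise the character returned is a one-letter counterexample to $H$. The simulation takes polynomial time. ∎

## 5 Learnable Boolean Algebras

**Equality algebra.** Here predicates are Boolean combinations of tests $x=a$ over an infinite domain, and size counts the tests. One can take $C_m=0$ and $C_e(s)=O(s)$ [3]. Theorem 1 gives $O(|M|\log(m|\Delta|))$ queries in total.

**BDD algebra.** Consider ordered binary decision diagrams (OBDDs) that read $n$ data bits followed by a $\log n$-bit address. The $2n$ guards "the address is $i$ and the $i$-th data bit is $b$" partition the domain, and each has $O(\log n)$ nodes. The union of those with $b=1$ has $2^n$ distinct subfunctions once the data bits are fixed. So if the guards lead to distinct states, then $k\ge2^n$. With the OBDD learner of [19], Theorem 1 still gives polynomially many queries. We leave open whether OBDD covers, and hence s-FAs over OBDDs, are learnable in polynomial time.

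**Lookup tables.** Let $\mathfrak D=\{1,\dots,\ell\}^\ell$ with $\ell\ge2$. A predicate names $r$ coordinates and gives a table of $\ell^r$ bits. The guards "$x_1=i$ and $x_i=1$" and "$x_1=i$ and $x_i\ne1$" partition the domain and use at most two coordinates each. The union $\{x:x_{x_1}=1\}$ depends on every coordinate, so $k\ge\ell^\ell$ is possible for targets of size polynomial in $\ell$.

**Proposition 1.** *The s-FAs over lookup tables in which the guards leaving each state are pairwise disjoint are learnable in polynomial time.*

*Proof.* As in Theorem 3, it suffices to learn the guard unions by covers. An *$r$-cell* is a set obtained by fixing at most $r$ coordinates. There are at most $\ell^{3r}$ of them. Start with $r=0$. Let $P_1$ list the $r$-cells containing no known negative example, and $P_0$ those containing no known positive example.

If a cell of $P_1$ meets a cell of $P_0$, query a common point. Otherwise, test whether the constant $1$ is a nonnegative linear combination of the indicators of the listed cells. This is a linear program of size polynomial in $\ell$ and the number of cells, since a combination of $r$-cell indicators vanishes exactly when it is orthogonal to every $r$-cell indicator. If the program is feasible, then $(P_1,P_0)$ is a cover, and we submit it. If not, we increase $r$.

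While $r$ is fixed, each membership answer or counterexample removes a cell from one of the lists. Suppose that each guard of $M$ names at most $r^*$ coordinates, where $\ell^{r^*}\le|M|$. Then a guard union and its complement are partitioned into $r^*$-cells. These cells always remain listed when $r=r^*$, and their indicators sum to $1$. So $r$ never exceeds $r^*$, and the time is polynomial. ∎

## 6 Lower Bounds

### 6.1 Number of Queries

A set of words is *shattered* by a class of languages if each of its subsets is cut out by some language in the class. The next lemma is a form of a bound of Maass and Turán [18]. We include a proof because we need to control the counterexamples.

**Lemma 1.** *If a class shatters a set $W$ of $V$ words, then a teacher can answer $\lfloor V/11\rfloor$ queries consistently with some member of the class, rejecting every hypothesis with a counterexample from $W$.*

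*Proof.* Start with one language for each subset of $W$. We show that every answer can keep at least a quarter of the surviving languages. For a membership query, give the majority answer.

Before each of the first $\lfloor V/11\rfloor$ queries, more than $2^{9V/11}$ languages survive. Suppose that on every word of $W$, fewer than a quarter of them disagree with the submitted hypothesis. By subadditivity, the restriction of a uniformly random survivor to $W$ has entropy at most $V\mathsf h(1/4)$, where $\mathsf h$ is the binary entropy function. As $\mathsf h(1/4)<0.812<9/11$, this is a contradiction. So some word of $W$ is a counterexample for at least a quarter of the survivors. ∎

**Theorem 4.** *Let $n,b\ge1$. On deterministic complete targets with at most $n+1$ states and $3n$ transitions, every learner can be forced to ask:*

1. *$\Omega(nb)$ queries, over a domain of $b+1$ characters, where $C_m=b+1$ and $C_e=1$;*
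2. *$\Omega(nb\log m)$ queries while receiving only counterexamples of length at most $m$, for any $m\ge2n$, over the equality algebra with $s,k=O(b)$;*
3. *$nb$ equivalence queries, however many membership queries it uses, over the equality algebra with $s,k=O(b)$.*

Parts 1 and 2 match the two terms of Theorem 1. Part 3 matches the equivalence bound of Theorem 2.

*Proof.* Fix a character $\#$. Given sets $S_1,\dots,S_n$ of at most $b$ other characters each, build an automaton with non-final states $p_1,\dots,p_n$, of which $p_1$ is initial, and an accepting sink. State $p_i$ moves to the sink on $S_i$, moves to $p_{i+1}$ on $\#$ if $i<n$, and loops otherwise.

For part 1, the $nb$ words $\#^{i-1}a$ with $a\ne\#$ are shattered. Apply Lemma 1.

For part 2, let $r=\lfloor\log m\rfloor$ and choose distinct characters $(j,x)$ for $1\le j\le b$ and $x\in\{0,1\}^r$. Take $S_i=\{(j,x^{ij}):1\le j\le b\}$, with arbitrary strings $x^{ij}$. For $1\le h\le r$, let $w_{ijh}$ consist of $\#^{i-1}$ followed by all characters $(j,x)$ with $x_h=1$. Its length is at most $n-1+2^{r-1}\le m$. It is accepted exactly when $x^{ij}_h=1$. So these $nbr$ words are shattered, and Lemma 1 applies.

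For part 3, the teacher starts with all $S_i$ empty and answers according to the current automaton. If a hypothesis is correct for it, the teacher picks $i$ with $|S_i|<b$ and a character $a\ne\#$ that has appeared in no membership query or counterexample. It adds $a$ to $S_i$ and returns $\#^{i-1}a$. All earlier answers remain valid. The sets have room for $nb$ additions, so the first $nb$ hypotheses can all be rejected. ∎

### 6.2 Running Time

**Theorem 5.** *There is a tractable algebra that is learnable in polynomial time and has the following property. On targets with $4\ell+6$ states and guards of size $O(\ell)$, and with one-letter counterexamples, every s-FA learner can be forced either to ask at least $2^\ell/(2\ell)$ queries or to submit a guard of size at least $2^\ell$.*

*Proof.* We define the algebra, show that it is learnable, and then construct the hard targets.

*The algebra.* Let $N=2^\ell$. A character is a tuple $(c,j,t,v)$ with $c\in\{0,1\}$, $0\le j\le\ell$, $0\le t\le N$ and $v\in\{0,1,*\}^N$, subject to two conditions.

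- The string $v$ differs from $c^t{*}^{N-t}$ in at most $\ell$ positions, called its *exceptions*.
- If $j=0$, then $t=N$ and $v$ contains no $*$.

By listing its exceptions, we encode a character in $O(\ell^2)$ bits. Its *attributes* are:

- the *background* $\beta=(c,j,t)$;
- the symbols $v_1,\dots,v_N$;
- symbols $z_1,\dots,z_\ell$, where $z_i=c$ if $i=j$ and $z_i=*$ otherwise.

A predicate is a list $R$ of attributes together with a Boolean table indexed by all tuples of values of these attributes.

Evaluation, negation and conjunction take polynomial time. For satisfiability, it suffices to find a character with a given tuple of values on $R$. If $\beta\in R$, its background is prescribed. Otherwise it is enough to try all $c$, all $j$, and all $t\in\{0,N\}\cup\{\sigma:v_\sigma\in R\}$. For each background, give $v$ the prescribed values on $R$ and no other exceptions, and check the result. So the algebra is tractable.

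Given $R$ and a character $a$, write $a[c,j,t]$ for the tuple with background $(c,j,t)$ that agrees with $a$ on every $v_\sigma\in R$ and has no exceptions elsewhere.

*Learning a predicate.* The learner keeps a list $R$, initially empty, such that $\beta\in R$ or $|R|<\ell$. In each round it queries one representative character for every realizable tuple of values on $R$. It submits the resulting table, with $0$ in the other entries. A counterexample and its representative agree on $R$ but have different labels.

From any character $a$ with background $(c,j,t)$, define a walk as follows.

1. Remove, one at a time, the exceptions $\sigma$ with $v_\sigma\notin R$. This leads to $a[c,j,t]$. If $\beta\in R$, stop.
2. If $j\ge1$ and $z_j\in R$, continue through $a[c,j,t-1],\dots,a[c,j,0]$ and stop.
3. Otherwise let $i\geq 1$ be least with $z_i\notin R$. Continue through $a[c,i,t],a[c,i,t-1],\dots,a[c,i,0]$, and end at $a[0,i,0]$.

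In steps 2 and 3 we have $|R|<\ell$, so $i$ exists and all the tuples are characters. All characters on the walk agree on $R$. Consecutive ones differ in at most two attributes other than $\beta$, and in only one attribute if $\beta\in R$. The endpoint depends only on the values of $a$ on $R$.

The walks from the counterexample and from its representative therefore join into a sequence of length $O(N)$, any entry of which is computable in polynomial time. Binary search, with $O(\ell)$ membership queries, finds two consecutive characters with different labels. Add to $R$ the attributes other than $\beta$ on which they differ. If there are none, or if now $|R|\ge\ell$, add $\beta$ as well. Each round enlarges $R$.

Let the target have size $s$ and attribute list $R^*$, so that $|R^*|\le\log s$. The two characters found in a round differ on some attribute of $R^*\setminus R$. There are two cases.

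- Suppose $\beta\notin R^*$. Each round adds at most two attributes other than $\beta$, and at least one of them lies in $R^*$. So at most $2\log s$ such attributes are added, and $\beta$ is added only if $\ell\le2\log s$.
- Suppose $\beta\in R^*$. Then $\ell\le\log s$. At most $\ell+1$ other attributes are added up to and including the round that adds $\beta$. All later additions lie in $R^*$.

In both cases $|R|=O(1+\log s)$, and $R$ contains $\beta$ only if $N\le s^2$. The number of rounds and the table sizes are thus polynomial in $s$ and $\ell$, and so is the running time.

*The hard targets.* Fix $\sigma\in\{1,\dots,N\}$. Consider the $2\ell+2$ predicates
$$v_\sigma=b\qquad\text{and}\qquad v_\sigma=*\ \wedge\ z_i=b\qquad(b\in\{0,1\},\ 1\le i\le\ell).$$
They partition the domain, because $v_\sigma=*$ implies $j\ne0$. The automaton $M_\sigma$ has a non-final initial state and the following transitions.

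- From the initial state, the $g$-th of these predicates leads to a state $p_g$, which is final exactly when $b=1$.
- From $p_g$, the guard $\kappa=(v_\sigma=1\wedge z_1=0)$ leads to a state $r_g$, and $\neg\kappa$ leads to a sink $r_0$.
- For $g\ge1$, every character leads from $r_g$ to $r_{g-1}$. Among the states $r_g$, only $r_1$ is final.

There are $4\ell+6$ states and no parallel transitions, and each guard has size $O(\ell)$.

Let $L$ be the set of one-letter words whose character has $c=1$. If $\sigma$ is not an exception of a character, then $v_\sigma\in\{c,*\}$. Such a character satisfies an initial guard with $b=c$, and it falsifies $\kappa$. Hence $M_\sigma$ agrees with $L$ on every word whose first two characters do not have $\sigma$ as an exception.

The teacher answers membership queries according to $L$. Suppose that it receives a hypothesis $H$ whose guards all have size less than $2^\ell$. Let $a_0=(0,0,N,0^N)$, and let $R$ be the attribute list of a guard that leaves the initial state of $H$ and contains $a_0$. The size bound forces $\beta\notin R$ and $|R|<\ell$. So $a_1=a_0[1,0,N]$ is a character, and it agrees with $a_0$ on $R$. Since $H$ is deterministic, it gives $a_0$ and $a_1$ the same label. But $a_1\in L$ and $a_0\notin L$. The teacher returns the one on which $H$ differs from $L$.

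Each answer rules out at most $2\ell$ values of $\sigma$. After fewer than $2^\ell/(2\ell)$ answers, some $M_\sigma$ is consistent with all of them, and no hypothesis has been accepted. ∎

By Theorem 1, these same automata can be learned with polynomially many queries. Large hypotheses are therefore unavoidable in that theorem. Likewise, $\mathcal A^\vee$ cannot be replaced by $\mathcal A$ in Theorem 3.

## 7 Related Work

**Learning symbolic automata.** The closest work is MAT\* [3], whose bounds are, to our knowledge, the best previously known for an arbitrary predicate learner. SPLIT takes from it the use of sifting to answer the queries of Λ, and the use of failed partition checks as counterexamples. The local trees, the inheritance of instances and the identities (1) are the new ingredients. Argyros and D'Antoni expected about $|\Delta|C_e(k)+|Q|$ equivalence queries in practice, and Theorem 2 attains that order in the worst case.

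Earlier algorithms [4,10] rely on a procedure that generalizes examples to a partition. In that setting, Irie, Waga and Suenaga [14] give an equivalence-query bound linear in the number of states, and a lower bound, for symbolic Mealy automata. Hagedorn et al. [12] report a query bound linear in the number of transitions for predicates over the rationals. Chubachi et al. [8] learn residual s-FAs, with bounds that depend on the minimal deterministic automaton and its guard unions. Fisman, Frenkel and Zilles [11] obtain a negative result for s-FAs over the propositional algebra. Theorem 5 differs in that its algebra is both tractable and learnable in polynomial time.

**General query learning.** When size means bit length, the halving algorithm [16] already gives a polynomial number of equivalence queries if time is unlimited. It gives no bound in terms of $C_m$ and $C_e$, and it does not apply when there are infinitely many predicates of one size. Indeed, the proof of Theorem 4 shows that two-state s-FAs with constant-size equality guards shatter arbitrarily large sets.

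VOTE builds on weighted majority [17] and on the technique of Auer and Long [5], who eliminate membership queries by splitting weighted copies of a learner. We apply it to unknown transition graphs, where an error must be attributed to both a transition and a position in the counterexample.

The adversary in Theorem 5 follows the pattern of approximate fingerprints [2] and certificate lower bounds [13]. The predicate learner in that proof adapts the standard binary search for a relevant attribute [6]. Covers are analogous to describing a function by a DNF together with a CNF, as studied by Bshouty [7].
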